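# Cube-Root Asymptotics of K-Fold Cross Validation and Optimal Inference on the Expected Error of Greedy Trees of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately an i.i.d. sample reveals the expected out-of-sample error of CART and of gradient boosted trees. The loss is squared error and the response is bounded. The depth, the number of trees and the number of folds $K$ are fixed, and a single stump is excluded. On an open dense set of positive densities of Hölder smoothness greater than one, the K-fold cross validation error converges to the expected error at the rate $n^{-1/3}$, with a non-normal limit that depends on $K$. Every interval of root-$n$ length centered at the cross validation error then has coverage tending to zero. No other method recovers the root-$n$ rate. Over a small $\beta$-Hölder neighborhood of such a density, with $\beta\ge1$, the minimax rate is $n^{-\beta/(2\beta+1)}$, and cross validation attains it only for $\beta=1$. We give a simple, asymptotically exact test for comparing these estimators with root-$n$ competitors. We also construct an interval with finite-sample coverage under every distribution. It is not designed to be computationally efficient, but its length has the optimal order $n^{-1/3}$ on the open dense set.

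## 1. Introduction

Li (2023) proves that the K-fold cross validation error of an asymptotically linear estimator is root-$n$ consistent and asymptotically normal for the expected out-of-sample error, with a limit that does not depend on $K$. That paper uses the result to test whether one estimator predicts better than another, and applies its test to machine learning methods. Underlying this program is a basic question: is the expected error of a standard machine learning estimator a root-$n$ estimable quantity at all?

We answer this question for CART (Breiman, Friedman, Olshen, & Stone, 1984) and gradient boosted trees (Friedman, 2001), with fixed depth and a fixed number of trees, under squared error loss and with a bounded response. The answer is generically no.

The reason is greediness. Each threshold is chosen to optimize the current split, and its sampling error has order $n^{-1/3}$. Later splits change the fitted function, so the threshold is not a stationary point of the final prediction error. Its sampling error therefore enters the prediction error at first order, even though training and validation use the same loss.

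We prove four results. In each, the estimator has at least two levels or at least two trees.

1. The thresholds are well identified and non-stationary on an open dense set of smooth positive densities (Theorem 3.1).
2. On that set, for smoothness greater than one, cross validation has an explicit non-normal cube-root limit. Root-$n$ intervals centered at it have limiting coverage zero (Theorem 3.2).
3. The local minimax rate for the expected error is $n^{-\beta/(2\beta+1)}$ at smoothness $\beta\ge1$, in every dimension. The lower bound applies to all methods (Theorem 3.3).
4. Valid inference remains possible. There is an asymptotically exact comparison test against root-$n$ competitors, and a distribution-free interval of optimal order (Theorems 4.1 and 4.2).

Section 2 reviews the literature. Section 3 gives the limit theory and the minimax rate. Section 4 treats testing and confidence intervals. Section 5 works out an example and Section 6 concludes. Proofs are in the appendix. We write $Qg=\int g\,dQ$ and $P_n$ for the empirical distribution. The letters $c,C$ denote positive constants that may change from line to line, and $\tilde O$ hides powers of $\log n$. Vectors carry the maximum norm. We assume that $n$ is divisible as needed.

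## 2. Literature Review

Root-$n$ normal limits centered at the expected error are given by Li (2023), Wager (2020), Austern and Zhou (2025), and O'Connell and Speiser (2026), under linearity, rate or stability conditions. Our results do not contradict theirs. They show that the conclusion of these theorems is false for greedy trees, so no weakening of the assumptions can cover these estimators. Dudoit and van der Laan (2005) and Bayle, Bayle, Janson, and Mackey (2020) center instead at the random average error of the $K$ fitted models. That target remains root-$n$ estimable here.

Recent work studies comparisons between close competitors. Bayle, Janson, and Mackey (2026) show that such comparisons can be unstable. Fava (2026) corrects for correlation across folds, and Xu, Zheng, and Yang (2026) derive non-normal limits. These papers use the random target, and their difficulty arises when the leading variance cancels. Ours arises for a single estimator, at a scale larger than $n^{-1/2}$. Luo and Barber (2024) prove that assumption-free black-box tests about the expected error have little power. Our lower bound concerns a specified estimator and smooth distributions, and allows procedures that know the estimator completely.

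Cube-root limits go back to Chernoff (1964), with general theory in Groeneboom (1989) and Kim and Pollard (1990). The closest work on trees is by Bühlmann and Yu (2002) and Banerjee and McKeague (2007), who obtain the cube-root behavior of the threshold of one split. We build on that mechanism. A single split is exactly the case in which it has no first-order effect on prediction error. Bounds on the bias of cube-root estimators appear in Shi, Lu, and Song (2018) and Banerjee, Durot, and Sen (2019). We need, and prove, a bound for a whole sequence of dependent splits.

Several of our devices are borrowed. Smoothing a criterion to improve a cube-root rate is due to Horowitz (1992). The lower bound uses Le Cam's two-point method, as in mode estimation (Has'minskii, 1979). The batch interval is the convex hull method of Kuchibhotla, Balakrishnan, and Wasserman (2024). Projecting a multiscale confidence set is familiar from nonparametric regression (Dümbgen, 2003).

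## 3. Theoretical Properties of K-Fold Cross Validation for Greedy Trees

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. from a distribution $P$ on $[0,1]^d\times[-1,1]$. We write $x^l$ for the $l$-th coordinate of $x$.

An estimator $M=(T,D,\nu)$ has $T$ trees of depth $D$ and learning rate $\nu$. Applied to a distribution $Q$, it starts from the constant $s_0=Qy$. For $t=1,\dots,T$, it sets $r=y-s_{t-1}(x)$ and grows a complete binary tree of depth $D$. A node $A$ is split into $A^-=A\cap\{x^l\le z\}$ and $A^+=A\cap\{x^l>z\}$ by maximizing, over $l\le d$ and $z\in[0,1]$, the gain

$$
\frac{(Q\,r1_{A^-})^2}{Q(A^-)}+\frac{(Q\,r1_{A^+})^2}{Q(A^+)}-\frac{(Q\,r1_A)^2}{Q(A)},\qquad 0/0=0. \tag{1}
$$

Then $s_t(x)$ is $s_{t-1}(x)$ plus $\nu$ times the $Q$-mean of $r$ in the leaf containing $x$. The output is $s_Q=s_T$. Ties, including the position of a threshold between adjacent observations, are broken by any fixed measurable rule. CART is the case $T=\nu=1$.

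**Assumption 3.1** *The integers $T,D\ge1$ and $K\ge2$ are fixed. So is $\nu\in(0,1]$, with $\nu<1$ if $T\ge2$.*

This assumption is in force throughout. The conditional and expected out-of-sample errors are

$$
Err_n=P(y-s_{P_n})^2,\qquad EPE_n(P)=\mathbb E\,Err_n .
$$

Let $P^{(k)}$ and $P^{(-k)}$ be the empirical distributions of the $k$-th of $K$ equal folds and of its complement. The cross validation error is

$$
\hat{\mathcal L}^{CV}_n=\frac1K\sum_{k=1}^K P^{(k)}\big(y-s_{P^{(-k)}}\big)^2 .
$$

Fix a probability measure $\lambda$ on $[-1,1]$ that is not a point mass. It may be continuous or discrete. For $\beta\ge1$, let $\mathcal P^\beta$ contain the distributions with a density $p(x,y)$ relative to $dx\,d\lambda(y)$ such that

$$
\inf p>0,\qquad \|p\|_\beta\equiv\sup_y\|p(\cdot,y)\|_{C^\beta}<\infty .
$$

For integer $\beta$, the space $C^\beta$ requires $\beta$ continuous derivatives. We give $\mathcal P^\beta$ the topology of $\|\cdot\|_\beta$.

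Run the estimator on $P\in\mathcal P^1$ and number its $J=T(2^D-1)$ splits in the order in which they are made. Split $j$ cuts the node $A_j$ along the hyperplane $H_j=\{x^{l_j}=z_j^*\}$. Call it *repeated* if $H_j=H_i$ for some $i<j$, and *new* otherwise. We must allow repeated splits, because the boosting residual jumps across old hyperplanes and so the gain can have a kink there.

**Definition 3.1** *The distribution $P$ is regular if at every split the gain has a unique maximizer $(l_j,z_j^*)$, and the following holds there. For a new split, the second derivative in $z$ is negative. For a repeated split, the left derivative is positive and the right derivative is negative.*

Let $F$ be the set of new splits and $\theta^*=(z_j^*)_{j\in F}$. For $\theta$ near $\theta^*$, place the new splits at $\theta$, move each repeated split together with the new split that it repeats, and recompute all leaf values under $P$. Write $G_j(\theta)$ for the resulting gain of split $j$, and $R(\theta)$ for the mean squared error of the resulting fit. Both functions are twice continuously differentiable. Put

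$$
R^*=R(\theta^*),\qquad \dot R=\nabla R(\theta^*).
$$

Let $\mathcal G^\beta$ be the set of regular $P\in\mathcal P^\beta$ with $\dot R\neq0$.

**Theorem 3.1** *Genericity: If $TD\ge2$, then $\mathcal G^\beta$ is open and dense in $\mathcal P^\beta$, for every $\beta\ge1$ and $d\ge1$.*

The restriction $TD\ge2$ is necessary. For a stump, $R=Var(y)-\nu(2-\nu)G_1$, so $\dot R=0$.

### 3.1 Asymptotic Distribution of the K-Fold Cross Validation Criterion

For $j\in F$, let $r$ be the population residual used at split $j$, with means $\bar r^\pm$ in the two children. Define

$$
\psi_j=1_{A_j}\{(r-\bar r^+)^2-(r-\bar r^-)^2\},\qquad v_j=\int_{H_j}\!\int\psi_j^2\,p\,d\lambda,
$$

$$
a_j=-\tfrac12\partial_j^2G_j(\theta^*),\qquad b_{ji}=\partial_i\partial_jG_j(\theta^*)/(2a_j).
$$

Integrals over hyperplanes use surface measure, which is point evaluation when $d=1$. At a regular $P$, both $a_j$ and $v_j$ are positive.

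For independent two-sided Brownian motions $W=(W_j)_{j\in F}$, define $U(W)$ recursively by

$$
U_j=\arg\max_u\Big\{\sqrt{v_j}\,W_j(u)-a_j\Big(u-\sum_{i\in F,\,i<j}b_{ji}U_i\Big)^2\Big\}. \tag{2}
$$

Let $B^1,\dots,B^K$ be independent vectors of independent standard two-sided Brownian motions. Set

$$
W=\frac1{\sqrt K}\sum_kB^k,\qquad W^{(-k)}=\frac{\sqrt K}{K-1}\sum_{k'\ne k}B^{k'},
$$

$$
\Lambda=\dot R'U(W),\qquad \Lambda_K=\frac1K\sum_k\dot R'U(W^{(-k)}).
$$

**Theorem 3.2** *Cube-Root Limit: Let $\beta>1$ and let $P\in\mathcal P^\beta$ be regular.*

*(i) $EPE_n-R^*=\tilde O(n^{-1/2}+n^{-\beta/3})$, uniformly over a neighborhood of $P$ in $\mathcal P^\beta$.*

*(ii) As $n\to\infty$,*

$$
n^{1/3}\big(\hat{\mathcal L}_n^{CV}-EPE_n,\ Err_n-EPE_n\big)\xrightarrow{d}(\Lambda_K,\Lambda).
$$

*(iii) If $\dot R\ne0$, then $\Lambda_K$ is symmetric, has no atoms and is not normal. Moreover, $Var(\Lambda_2)=2^{-1/3}Var(\Lambda)$, and $\mathbb E(\Lambda_K-\Lambda)^2\to0$ as $K\to\infty$. For every possibly random $w_n=o_p(n^{-1/3})$,*

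$$
\Pr\big(|\hat{\mathcal L}_n^{CV}-EPE_n|\le w_n\big)\to0 .
$$

*(iv) If $\dot R=0$, then $\hat{\mathcal L}_n^{CV}-EPE_n=O_p(n^{-1/2})$.*

**Remark 3.1** By part (i), the loss of coverage is not caused by the smaller size of the training folds. By part (iii), the number of folds matters at first order, and two folds give a smaller limiting variance than many folds.

**Remark 3.2** Cross validation is often said to estimate the expected error better than the conditional error (Hastie, Tibshirani, & Friedman, 2009; Bates, Hastie, & Tibshirani, 2024). On $\mathcal G^\beta$, the opposite holds for all sufficiently large fixed $K$, since the two limiting errors are $\Lambda_K$ and $\Lambda_K-\Lambda$. In fact the training error estimates $Err_n$ at rate $n^{-1/2}$, by inequality (9) below.

### 3.2 Minimax Rate for the Expected Out-of-Sample Error

We next ask whether some other method could do better.

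**Theorem 3.3** *Minimax Rate: Let $\beta\ge1$, and let $P_0\in\mathcal G^{\beta'}$ for some $\beta'\ge\beta$ with $\beta'>1$. For sufficiently small $\varepsilon>0$, put*

$$
\mathcal N_\beta=\{P\in\mathcal P^\beta:\|p-p_0\|_\beta\le\varepsilon\},\qquad r_n=n^{-\beta/(2\beta+1)}.
$$

*(i) There is $c>0$ such that, with the infimum taken over all estimators,*

$$
\liminf_{n\to\infty}\ \inf_{\hat E}\ \sup_{P\in\mathcal N_\beta}\Pr\big(|\hat E-EPE_n(P)|\ge c\,r_n\big)\ge\tfrac14 .
$$

*(ii) There is an estimator with error $O_p(r_n)$ uniformly over $\mathcal N_\beta$. K-fold cross validation has this property if and only if $\beta=1$.*

For $\beta>1$, the optimal estimator relocates the thresholds using kernel-smoothed gains and reports the training error of the relocated fit. It is defined in Appendix A.5.

## 4. Estimator Selection Test

Consider two estimators, and write

$$
\Delta_n=EPE_n(M_2)-EPE_n(M_1),\qquad \hat\Delta_n=\hat{\mathcal L}_n^{CV}(M_2)-\hat{\mathcal L}_n^{CV}(M_1).
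$$

We test $H_0:\Delta_n=\delta_n$ for a specified $\delta_n$. The hypothesis of Li (2023) is $\delta_n=0$.

### 4.1 Comparison with a Root-n Competitor

Divide the sample into a fixed number $B\ge2$ of equal batches. Let $\hat\Delta^{[b]}$ be the K-fold cross validation difference computed within batch $b$.

**Theorem 4.1** *Let $M_2$ be a greedy tree estimator for which $P\in\mathcal G^\beta$, with $\beta>1$. Let $M_1$ be any estimator such that, for some constant $e$,*

$$
\hat{\mathcal L}_n^{CV}(M_1)=e+O_p(n^{-1/2}),\qquad EPE_n(M_1)=e+O(n^{-1/2}).
$$

*Then the following hold under $H_0$.*

*(i) For every positive $\hat\sigma_n=O_p(1)$, we have $\sqrt n\,|\hat\Delta_n-\delta_n|/\hat\sigma_n\xrightarrow{p}\infty$. The test with normal critical values therefore rejects with probability tending to one.*

*(ii) The test that rejects when $\delta_n\notin[\min_b\hat\Delta^{[b]},\max_b\hat\Delta^{[b]}]$ has rejection probability tending to $2^{1-B}$.*

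Six batches give level $1/32$. The interval has length $O_p(n^{-1/3})$ and requires no estimate of a variance or a rate.

### 4.2 Distribution-Free Confidence Intervals

Theorem 4.1 is pointwise and assumes regularity. The next interval needs neither smoothness nor regularity for its coverage.

Fit the estimator to the first half of the sample, obtaining splits $(\hat l_j,\hat z_j)$. Let $P'$ be the empirical distribution of the second half. Define the slabs

$$
\hat N_{ji}=\{|x^{\hat l_j}-\hat z_j|\le2^in^{-1/3}\},\qquad j\le J,\quad i=0,1,2,\dots
$$

A *box* is a product of intervals in $[0,1]^d$. Let $\mathcal C_n$ be the set of all distributions $Q$ on $[0,1]^d\times[-1,1]$ such that

$$
|(P'-Q)(g1_A)|\le c_\alpha\sqrt{2^iQ(\hat N_{ji})/n} \tag{3}
$$

for all $j$ and $i$, all boxes $A\subset\hat N_{ji}$, and all $g\in\{1,y,y^2\}$. Here $c_\alpha=2C_d\sqrt{J/\alpha}$, where $C_d$ is the constant in (9). Let $I_n$ be the smallest closed interval containing $\{EPE_n(Q):Q\in\mathcal C_n\}$.

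**Theorem 4.2** *Optimal Distribution-Free Interval: Let $0<\alpha<1/3$.*

*(i) For every even $n$ and every distribution $P$ on $[0,1]^d\times[-1,1]$, we have $\Pr(EPE_n(P)\in I_n)\ge1-\alpha$.*

*(ii) The length of $I_n$ is $O_p(n^{-1/3})$, uniformly over a neighborhood in $\mathcal P^1$ of any regular distribution.*

*(iii) Let $P_0\in\mathcal G^\beta$ with $\beta>1$. There is $c>0$ such that every interval with asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal N_1$, satisfies*

$$
\liminf_{n\to\infty}\ \Pr\nolimits_{P_0}\big(\text{length}\ge cn^{-1/3}\big)\ge1-3\alpha .
$$

**Remark 4.1** To compare two greedy tree estimators, reject $\Delta_n=0$ when their intervals of level $1-\alpha/2$ are disjoint. This test has level $\alpha$ for every $P$ and every even $n$. Near a distribution that is regular for both estimators, its power tends to one whenever $n^{1/3}|\Delta_n|\to\infty$. The construction uses the structure of the estimator, so the black-box bound of Luo and Barber (2024) does not apply. We do not claim that $I_n$ can be computed efficiently.

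## 5. An Example

After rescaling the covariates, let $x$ be uniform on $[-1,1]^2$. Let $y\in\{-1,1\}$ satisfy

$$
\mathbb E[y\mid x]=a\{x^1+(1+x^1)x^2/2\},\qquad a=1/4,
$$

where superscripts on $x$ denote coordinates. Take CART of depth two.

Within any box, the conditional mean given one coordinate is linear, so each gain is a parabola. At the root, the gains in the two coordinates are $a^2(1-z^2)/4$ and $a^2(1-z^2)/16$. The root therefore splits at $x^1=0$. The same calculation splits the left child at $x^1=-1/2$ and the right child at $x^2=0$. This distribution is regular.

The prediction is $-a/4$ just left of the root threshold, and $a/2+(3a/8)\operatorname{sign}(x^2)$ just right of it. The leaf values are optimal for the partition, so their variation has no first-order effect on $R$. Hence

$$
\dot R_1=\tfrac12\,\mathbb E\Big[\big(y+\tfrac a4\big)^2-\big(y-\tfrac a2-\tfrac{3a}8\operatorname{sign}(x^2)\big)^2\ \Big|\ x^1=0\Big]=-\frac{9a^2}{128}\ne0 .
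$$

Thus a tree with four leaves, fitted to a bilinear regression function, already exhibits all the conclusions above.

## 6. Conclusion

For greedy trees of fixed size beyond a single stump, the expected squared prediction error is a nonparametric functional at generic smooth distributions with bounded response. Its minimax rate is $n^{-\beta/(2\beta+1)}$. K-fold cross validation estimates it at rate $n^{-1/3}$, which is also the best order of length for a distribution-free interval. Our theorems do not cover trees that grow with $n$, thresholds restricted to a fixed grid, or random forests. Determining when the cube-root term continues to dominate as the trees grow remains open.

## Appendix A. Proofs

### A.1 Box Moments and Openness

Fix the split coordinates of a regular $P$. For a vector $z$ of thresholds, let $\mu(z;Q)$ collect the moments $Q(g1_{A\cap A'})$, where $g\in\{1,y,y^2\}$ and $A,A'$ range over all nodes, including leaves. By induction on $t$, the leaf values, gains and mean squared error are rational functions of these moments, whose only denominators are node masses. They are therefore smooth near $\mu^*=\mu(z^*;P)$. We write $\Gamma_j(\mu)$ for the gain of split $j$. It involves only the nodes created by the first $j$ splits.

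Put $f_0=\int p\,d\lambda$ and $f_1=\int yp\,d\lambda$. Differentiating box integrals with respect to their endpoints gives the following facts for $P\in\mathcal P^\beta$.

- The functions $G_j$ and $R$ are $C^2$. For $\beta>1$, their second derivatives are Hölder of order $\eta=\min(\beta-1,1)$.
- For $j\in F$, the function $G_j$ is $C^{\beta+1}$ in $\theta_j$.
- All gains, and the derivative of a new split's gain in its own threshold, are Lipschitz in the earlier thresholds. This holds even if repeated thresholds are moved separately.

Regularity of the first $j$ splits is an open condition in $\mathcal P^1$. Indeed, let $\tilde P\to P$. Suppose inductively that the earlier splits keep their coordinates and pattern of repetition, and that their thresholds converge. The next gain function then converges uniformly, so its maximizers approach $(l_j,z_j^*)$. For a new split, the first two derivatives converge locally uniformly, and the gain stays strictly concave near $z_j^*$. For a repeated split, the derivatives on each side of the old hyperplane keep their strict signs. This proves the induction step.

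The argument also shows that $\theta^*$ and $\dot R$ are continuous in $P$, so $\mathcal G^\beta$ is open. The margins in Definition 3.1 and the node masses are locally bounded below. Consequently, all constants in the lemmas below are uniform over a small neighborhood of $P$ in the relevant space $\mathcal P^\beta$.

### A.2 Proof of Theorem 3.1

It remains to prove density. We make the splits regular one at a time, and then make $\dot R\ne0$. Multiplying $p$ by a constant affects neither property, so we ignore normalization.

Put $\bar y=\int y\,d\lambda$ and $\ell(y)=(y-\bar y)/Var_\lambda(y)$. Adding $\varphi_0+(\varphi_1-\bar y\varphi_0)\ell$ to $p$ adds $\varphi_0(x)$ to $f_0$ and $\varphi_1(x)$ to $f_1$. We may therefore perturb $f_0$ and $f_1$ separately.

**Step 1: Coordinates.** Suppose that the first $j-1$ splits are regular. Their hyperplanes cut the cube into cells $E$, and cut one another into faces $e$. Each face has adjacent cells $E_e^-$ and $E_e^+$. Let $(p_E,y_E)$ and $(p_e,y_e)$ be the integrals of $(f_0,f_1)$ over cells and faces. The underlying measures are mutually singular, so these integrals are linearly independent functionals on smooth functions. Any small change in them can thus be produced by a small smooth perturbation.

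Consider a node $A$ of tree $t$ whose interior meets one of these hyperplanes, $H$. By (1), the one-sided derivatives of its gain at $H$ are

$$
2(\bar r^--\bar r^+)\sum_{e\subset H\cap A}\Big[y_e-p_e\Big(s_{t-1}(E_e^\pm)+\frac{\bar r^-+\bar r^+}2\Big)\Big]. \tag{4}
$$

For each new split $i<j$, the first-order condition says that the sum in (4) vanishes with $A=A_i$ and $H=H_i$. Solve this equation for one $y_e$ on $H_i$, and call all remaining coordinates *free*. By Appendix A.1, a small change in the free coordinates leaves the first $j-1$ splits exactly where they were.

Any finite collection of rational functions of the free coordinates, none identically zero, can therefore be made nonzero by an arbitrarily small perturbation. To show that such a function is not identically zero, we may evaluate it at any coordinates with all $p_E>0$, or along a limit of such coordinates.

Write $m(E)=y_E/p_E$. Let $\Pi_t$ be the $p$-weighted average over the leaves of tree $t$, and $\Pi_0$ the overall average. With $\bar\nu=1-\nu$, the vector of mean residuals is

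$$
r_t=m-s_t=(I-\nu\Pi_t)\cdots(I-\nu\Pi_1)(I-\Pi_0)m .
$$

**Step 2: Candidates on old hyperplanes.** Let split $j$ belong to tree $t$. Consider the finitely many old hyperplanes that meet the interior of $A_j$. The gain of each is $\langle r_{t-1},\phi\rangle_p^2$. Here $\phi$ is a unit vector with mean zero that is constant on each child and vanishes outside $A_j$. Distinct candidates have $\phi\ne\pm\phi'$.

Since $\nu<1$ whenever $t\ge2$, the map $m\mapsto r_{t-1}$ is onto the vectors of mean zero. By Step 1, we can make all these gains positive and distinct.

We can also make both derivatives (4) nonzero at each such hyperplane $H=H_i$, where $i$ is new. If $H\cap A_j$ and $H\cap A_i$ consist of different sets of faces, the two sums of $y_e$ are linearly independent. The constraint for split $i$ then cannot force (4) to vanish.

If they consist of the same faces, split $i$ belongs to an earlier tree. Choose a common face $e$, and set $p_e=1$ and all other face masses on $H$ to zero. Give $E_e^\pm$ mass $1/2$ and mean $\pm1$. Give all other cells mean zero and mass tending to zero. In the limit,

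$$
\bar r^-+\bar r^+=0,\qquad s(E_e^\pm)=\pm(1-\bar\nu^k),
$$

where $s$ is the current fit and $k$ counts the earlier trees that separate the two cells. At split $i$ we have $k=0$, so its constraint gives $\sum_ey_e=0$. At split $j$ we have $k\ge1$, so the sum in (4) is nonzero on both sides. Step 1 applies.

**Step 3: Making split $j$ regular.** If the maximal gain is attained only on old hyperplanes, Step 2 makes split $j$ regular. Otherwise it is attained at some $(l,z^\circ)$ whose hyperplane is new and meets the interior of $A_j$.

Add $\chi'(x^l)$ to $f_1$, where $\chi$ is supported in a short interval around $z^\circ$ that contains no old threshold. No cell or face integral changes, and neither does any gain of $A_j$ in another coordinate. In coordinate $l$, the signed square root of the gain changes by $w(z)\chi(z)$, where

$$
w(z)=(\text{cross-sectional volume of }A_j)\sqrt{\frac{P(A_j)}{P(A_j^-)P(A_j^+)}} .
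$$

This function is positive and $C^{\beta+1}$ near $z^\circ$. Take $\chi=\pm\epsilon\chi_0/w$, where $\chi_0\ge0$ is a smooth bump with a unique nondegenerate maximum at $z^\circ$. Choose the sign to agree with that of the signed square root at $z^\circ$, with either sign allowed if it is zero. Then $(l,z^\circ)$ becomes the unique maximizer and has negative second derivative. By induction on $j$, regular distributions are dense.

**Step 4: A formula for $\dot R_1$.** Now let $P$ be regular, and apply Step 1 to all $J$ splits.

Some hyperplane differs from $H_1$. This is clear if $D\ge2$. If $D=1$, then (4) shows that the left derivative of the second stump's gain at $H_1$ is

$$
-\nu\bar\nu(\bar y^+-\bar y^-)^2\int_{H_1}f_0<0,
$$

where $\bar y^\pm$ are the means of $y$ on the two sides of $H_1$. So the second stump does not use $H_1$.

It follows that some tree separates two cells on the same side of $H_1$, say the left. Let $e\subset H_1$ be the face whose $y_e$ was solved for, and write $E^\pm=E_e^\pm$. There is then a cell $E^0$ left of $H_1$ that some tree separates from $E^-$. Note that a box containing $E^0$ and $E^+$ also contains $E^-$.

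Raising $\theta_1$ transfers mass across the faces of $H_1$ from right to left, so $\dot R_1$ is rational in the free coordinates. Evaluate it at $p_e=1$, with $p_{e'}=y_{e'}=0$ on the other faces of $H_1$. The constraint gives $y_e=\zeta\equiv(\bar y^-+\bar y^+)/2$. Thus

$$
\dot R_1=\mathcal I(E^-)-\mathcal I(E^+),
$$

where $\mathcal I(E)$ is the derivative of $\sum_{E'}\{p_{E'}s_T(E')^2-2y_{E'}s_T(E')\}$ when mass with response $\zeta$ is added to $E$.

Let $L_t$ be the leaf of tree $t$ that contains $E$. Under this addition of mass, the derivative of the fit satisfies

$$
\dot s_t=(I-\nu\Pi_t)\dot s_{t-1}+\nu\,\frac{1_{L_t}}{p(L_t)}\{\zeta-s_{t-1}(E)-(\Pi_tr_{t-1})(E)\}.
$$

Put $q_T=r_T$ and $q_{t-1}=(I-\nu\Pi_t)q_t$. The constant $\dot s_0$ contributes nothing, because $q_0$ has mean zero. Therefore

$$
\mathcal I(E)=s_T(E)^2-2\zeta s_T(E)-2\nu\sum_{t=1}^T(\Pi_tq_t)(E)\{\zeta-s_{t-1}(E)-(\Pi_tr_{t-1})(E)\}. \tag{5}
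$$

**Step 5: The function $\dot R_1$ is not identically zero.** Suppose first that $k\ge1$ trees separate $E^-$ from both $E^0$ and $E^+$. Give $E^0$ and $E^+$ mass $1/2$, give $E^-$ mass $\epsilon$, and give the other cells mass $\epsilon^2$. Set $m=1_{E^-}$ and let $\epsilon\to0$.

In the limit, $\zeta=0$ and $\mathcal I(E^+)=0$. Only the $k$ separating trees contribute at $E^-$. For the $i$-th of them, $\Pi_tq_t=\bar\nu^{2k-i}$ there, and the braces in (5) equal $-1$. Hence

$$
\mathcal I(E^-)=(1-\bar\nu^k)^2+2\nu\sum_{i=1}^k\bar\nu^{2k-i}=1-\bar\nu^{2k}>0 .
$$

Suppose instead that no tree separates $E^-$ from both. Give $E^0$ and $E^+$ mass $1/2$ and means $-1$ and $1$. Give the other cells mean zero and mass tending to zero. Again $\zeta\to0$. Only the trees that separate $E^0$ from $E^+$ contribute, and we let $k$ be their number.

For $E\in\{E^-,E^+\}$, put $\sigma_i=1$ if the $i$-th such tree joins $E$ to $E^+$, and $\sigma_i=-1$ if it joins $E$ to $E^0$. The limit of (5) is

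$$
\Big(\nu\sum_i\sigma_i\bar\nu^{i-1}\Big)^2+2\nu\sum_i\bar\nu^{2k-i}\Big(\bar\nu^{i-1}+\nu\sum_{i'<i}\sigma_i\sigma_{i'}\bar\nu^{i'-1}\Big).
$$

For $E^+$, all signs are positive. For $E^-$, the first tree gives a negative sign, and a tree separating $E^-$ from $E^0$ gives a positive one. In particular $T\ge2$ and $\bar\nu>0$, so every product $\sigma_i\sigma_{i'}$ has a positive coefficient. Thus $\mathcal I(E^-)<\mathcal I(E^+)$.

In both cases, Step 1 gives an arbitrarily small perturbation with $\dot R_1\ne0$. $\square$

### A.3 Four Lemmas

Fix a regular $P$ and put $\tau=n^{-1/3}$. Define the slabs $N_j(\delta)=\{|x^{l_j}-z_j^*|\le\delta\}$, and let

$$
\omega_Q(\delta)=\sup\big\{|(Q-P)(g1_A)|:\ g\in\{1,y,y^2\},\ A\text{ a box in some }N_j(\delta)\big\}.
$$

Note that $\omega_Q(1)$ is a supremum over all boxes. Call $Q$ *$\rho$-close* if $\omega_Q(\delta)\le\rho(\delta+\rho)$ for all $\delta>0$.

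Moving thresholds one at a time shows that

$$
|\mu(z;Q-P)-\mu(z^*;Q-P)|\le C\omega_Q(\delta)\qquad\text{when }|z-z^*|\le\delta .
$$

For small $\delta$ and $\omega_Q(1)$, smoothness of $\Gamma_j$ then gives

$$
\Gamma_j(\mu(z;Q))-\Gamma_j(\mu(z;P))=c_{j,Q}+O\big(\omega_Q(\delta)+\delta\,\omega_Q(1)\big), \tag{6}
$$

where $c_{j,Q}$ does not depend on $z$. All residuals are bounded by $2^{T+1}$, whatever $Q$ is.

**Lemma A.1** *There is $\rho_0>0$ with the following property. Let $Q$ be an empirical distribution that is $\rho$-close, with $\rho\le\rho_0$. Then the estimator applied to $Q$ uses the coordinates $l_j$, and its thresholds satisfy $|\hat z_j-z_j^*|\le C\rho$. If split $j$ repeats the new split $i$, then $|\hat z_j-\hat z_i|\le C\rho^2$. With $\hat\theta=(\hat z_j)_{j\in F}$,*

$$
\big|P(y-s_Q)^2-R^*-\dot R'(\hat\theta-\theta^*)\big|\le C\{\rho^2+\omega_Q(1)\}. \tag{7}
$$

*Moreover, for any $\rho>0$, if $Q$ and another distribution $Q'$ are both $\rho$-close, then*

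$$
|Q'(y-s_Q)^2-R^*|\le C\rho . \tag{8}
$$

*Proof.* We use induction on $j$. The function $(S,p)\mapsto S^2/p$ is Lipschitz on the cone $|S|\le Cp$. Hence the gain under $Q$ differs from the population gain by $O(\rho)$, uniformly over all candidate splits. Its maximizer therefore uses $l_j$ and lies in any prescribed neighborhood of $z_j^*$, once $\rho_0$ is small.

Put $\delta=|\hat z_j-z_j^*|$. By (6), replacing $Q$ by $P$ changes the relevant differences of gains by $O(\rho(\delta+\rho))$. Setting the earlier repeated thresholds equal to the thresholds that they repeat costs $O(\rho^2)$.

If $j$ is new, comparing $\hat z_j$ with $z_j^*$ gives

$$
0\le-c\delta^2+C\rho(\delta+\rho),
$$

so $\delta\le C\rho$. If $j$ repeats $i$, comparing $\hat z_j$ with $\hat z_i$ gives

$$
0\le-c|\hat z_j-\hat z_i|+C\rho(|\hat z_j-\hat z_i|+\rho),
$$

so $|\hat z_j-\hat z_i|\le C\rho^2$. This completes the induction.

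For (7), replace $Q$ by $P$ in the leaf values, align the repeated thresholds, and expand $R$. Inequality (8) follows because $\omega_Q(1)$ and $\omega_{Q'}(1)$ are $O(\rho)$. For $\rho>\rho_0$, it follows from boundedness. $\square$

We use the maximal inequality for VC classes with an envelope (van der Vaart & Wellner, 1996, Theorem 2.14.1). For any distribution $Q$, with empirical distribution $Q_n$, and any slab $N$, it gives

$$
\mathbb E\sup_{g,\ A\subset N}|(Q_n-Q)(g1_A)|^2\le C_d^2\,Q(N)/n, \tag{9}
$$

where $A$ ranges over boxes and $C_d$ depends only on $d$. Below, "with high probability" means with probability at least $1-C/n$.

**Lemma A.2** *(a) If $Q$ is $b\tau$-close, then $Q_n$ is $\rho_n$-close for a random $\rho_n\ge b\tau$ with $\mathbb E\rho_n^2\le C_b\tau^2$.*

*(b) With high probability, for all boxes $A$ and all $g\in\{1,y,y^2\}$,*

$$
|(P_n-P)(g1_A)|\le C\Big\{\sqrt{\frac{P(A)\log n}n}+\frac{\log n}n\Big\}. \tag{10}
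$$

*On this event, $P_n$ is $(\tau\log n)$-close for large $n$.*

*Proof.* (a) Put $\delta_i=2^i\tau$. Closeness gives $Q(N_j(\delta_i))\le C_b\delta_i$. By (9), the variable

$$
V=\sum_j\sum_{i\ge0}\frac1{\tau\delta_i}\sup_{g,\ A\subset N_j(\delta_i)}|(Q_n-Q)(g1_A)|
$$

has $L^2$ norm at most $C_b\sum_i2^{-i/2}$. For each $\delta>0$, some $\delta_i$ lies in $[\delta,2\delta+\tau]$. We may therefore take $\rho_n=(b+1+2V)\tau$.

(b) Apply Bernstein's inequality and a union bound to boxes with endpoints in $n^{-1}\mathbb Z$. Any other box differs from one of these only within $2d$ grid slabs of width $1/n$, each of which contains $O(\log n)$ observations. The last claim follows from $\rho(\delta+\rho)\ge\max(2\rho^{3/2}\delta^{1/2},\rho^2)$. $\square$

Now let $\hat\theta$ be computed from $P_n$, and put $\hat u=(\hat\theta-\theta^*)/\tau$. For $j\in F$, define

$$
S_{nj}(u)=\tau^{-2}(P_n-P)\big[\psi_j\,\big(1\{x^{l_j}\le z_j^*+\tau u\}-1\{x^{l_j}\le z_j^*\}\big)\big].
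$$

**Lemma A.3** *Let $\beta>1$. There are $L=C\log n$ and $\epsilon_n=(\log n)^C(n^{-1/6}+n^{-\eta/3})$ such that, on an enlarged probability space, the following hold with high probability.*

*(a) We have $|\hat u|\le L$. Each $\hat u_j$ maximizes $S_{nj}(u)-a_j(u-\sum_{i<j}b_{ji}\hat u_i)^2$ over $|u|\le L$, up to an error $\epsilon_n$.*

*(b) We have $\sup_{|u|\le L}|S_{nj}(u)-\sqrt{v_j}W_j(u)|\le\epsilon_n$, for independent standard two-sided Brownian motions $W_j$.*

*Proof.* (a) Lemmas A.1 and A.2(b) put all thresholds within $L\tau$ of their population values. For such thresholds, (10) gives

$$
\Gamma_j(\mu(z;P_n))=\Gamma_j(\mu(z;P))+\nabla\Gamma_j(\mu^*)'\mu(z;P_n-P)+\tilde O(n^{-5/6}).
$$

Hold the earlier thresholds at their estimated values, and consider the increment as $z_j$ moves from $z_j^*$ to $z_j^*+\tau u$.

In the first term, aligning the repeated thresholds changes the increment by $\tilde O(\tau^3)$, by the Lipschitz property in Appendix A.1. Taylor's theorem then gives the increment

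$$
\tau^2\Big\{-a_ju^2+2a_ju\sum_{i<j}b_{ji}\hat u_i\Big\}+\tilde O(\tau^{2+\eta}).
$$

In the second term, replace the earlier thresholds by their population values. This changes the increment only through boundedly many boxes, each lying in two distinct slabs. These boxes have mass $\tilde O(\tau^2)$, so by (10) the change is $\tilde O(n^{-5/6})$.

By (1), transferring mass at $(x,y)$ from the right child to the left child changes the gain at rate $\psi_j(x,y)$. The remaining increment is therefore $\tau^2S_{nj}(u)$. Dividing by $\tau^2$ proves (a).

(b) First remove from $\psi_j$ the parts lying in the other slabs $N_i(L\tau)$, $i\in F\setminus\{j\}$. By (10), this changes $S_{nj}$ by $\tilde O(n^{-1/6})$.

Next replace the sample size by an independent Poisson variable with mean $n$, keeping the centering and normalization. With high probability, only $\tilde O(n^{1/6})$ of the added or removed observations lie in the slabs. Each contributes $O(\tau)$, so the change is again $\tilde O(n^{-1/6})$.

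The processes for distinct $j$, and for the two signs of $u$, are now independent and have independent increments. Cut each half-slab into $O(Ln^{2/3})$ slices of width $1/n$. The centered sums of $\psi_j$ over these slices are independent and have bounded moments of each order.

We apply the following theorem of Sakhanenko (1985). For $q>2$, independent centered variables $X_i$ can be coupled with independent centered normal variables $X_i'$ of the same variances so that

$$
\mathbb E\max_k\Big|\sum_{i\le k}(X_i-X_i')\Big|^q\le C_q\sum_i\mathbb E|X_i|^q .
$$

With $q=18$, the coupling error for the slice sums is at most $n^{1/6}$ with high probability. This is $n^{-1/6}$ in the units of $S_{nj}$.

In those units, the variance accumulated up to $u$ is $v_j|u|+O(\tau L^2)$. Embed the normal sums in a Brownian motion. By its modulus of continuity, replacing that variance by $v_j|u|$ costs $\tilde O(\tau^{1/2})$. Finally, with high probability each slice contains $O(\log n)$ observations, so interpolating within slices costs $\tilde O(\tau)$. $\square$

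**Lemma A.4** *Let $X(u)=\sqrt v\,W(u)-a(u-u_0)^2$, with $a,v>0$. Let $D(\epsilon)$ be the diameter of $\{u:X(u)\ge\max X-\epsilon\}$. For all $\epsilon>0$ and all $u_0$,*

$$
\mathbb E D(\epsilon)\le C\epsilon\{1+\log_+^2(1/\epsilon)\}.
$$

*In particular, the maximizer is almost surely unique. Its distance from $u_0$ exceeds $t$ with probability at most $Ce^{-ct^3}$.*

*Proof.* By stationarity of increments, take $u_0=0$. Let $Z=\sup\{|u|:X(u)\ge-1\}$. The reflection principle on dyadic intervals gives $\Pr(Z>t)\le Ce^{-ct^3}$, which proves the tail bound.

For $\epsilon\ge1/2$, the claim follows because $X(u)\ge-\epsilon$ implies $au^2/2\le\epsilon+\sup_t\{\sqrt vW(t)-at^2/2\}$.

Let $\epsilon<1/2$ and $L=2+\log(1/\epsilon)$. Fix $s\in[-L,L]$, and define

$$
m_s=\sup_{u\le s}X(u),\qquad \sigma=\inf\{u\ge s:X(u)\ge m_s-\epsilon\}.
$$

The variable $m_s-X(s)$ is independent of the increments after $s$. Conditionally on it, $\sigma$ is a stopping time for those increments.

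Suppose that $Z\le L$ and that $s$ lies between two $\epsilon$-maximizers. Then $\sigma\le L$ and $\max X\le m_s+\epsilon\le X(\sigma)+2\epsilon$. The drift on $[\sigma,\sigma+1]$ is at least $-CL$. By the strong Markov property and the distribution of the maximum of a Brownian motion with linear drift, this event has probability at most

$$
\Pr\Big(\sup_{0\le t\le1}\{\sqrt vW(t)-CLt\}\le2\epsilon\Big)\le CL\epsilon .
$$

Integrating over $s$ gives $\mathbb ED(\epsilon)\le CL^2\epsilon+2\mathbb E[Z1\{Z>L\}]\le CL^2\epsilon$. $\square$

### A.4 Proof of Theorem 3.2

By stationarity of increments and Brownian scaling, the innovations $U_j-\sum_{i<j}b_{ji}U_i$ in (2) are independent. Each is distributed as

$$
(v_j/a_j^2)^{1/3}\arg\max_u\{W_1(u)-u^2\}. \tag{11}
$$

Thus $\mathbb EU=0$, and $U$ has tails bounded by $Ce^{-ct^3}$.

**Part (i).** Construct $U$ from the Brownian motions of Lemma A.3. Let $D_j(\epsilon)$ be the diameter in Lemma A.4 for the $j$-th objective in (2). Define recursively

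$$
e_j=D_j\Big(3\epsilon_n+CL\sum_{i<j}e_i\Big).
$$

With high probability, the conclusions of Lemma A.3 hold and $|U|\le L$. On this event, induction gives $|\hat u_j-U_j|\le e_j$. Indeed, replacing the earlier $\hat u_i$ by $U_i$ changes differences of the objective on $[-L,L]$ by at most $CL\sum_{i<j}e_i$.

The argument of $D_j$ depends only on $(W_i)_{i<j}$, as does the center of the $j$-th parabola. That argument is also at least $\epsilon_n$. Applying Lemma A.4 conditionally and using induction gives $\mathbb Ee_j=\tilde O(\epsilon_n)$.

Now take expectations in (7), with $\rho=\tau\log n$, and use $\mathbb EU=0$. The exceptional event contributes $O(n^{-1/2})$, because the loss is bounded and $U\in L^2$. We obtain

$$
EPE_n-R^*=\tilde O(n^{-1/2}+\tau\epsilon_n)=\tilde O(n^{-1/2}+n^{-\beta/3}).
$$

**Part (ii).** Conditioning on each training set and applying Chebyshev's inequality gives

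$$
\hat{\mathcal L}_n^{CV}=\frac1K\sum_kP\big(y-s_{P^{(-k)}}\big)^2+O_p(n^{-1/2}), \tag{12}
$$

uniformly over all distributions.

Form the processes $S_{nj}$ from each $P^{(k)}$, keeping the scale $\tau=n^{-1/3}$. By Lemma A.3(b), Brownian scaling and independence of the folds, they converge jointly in distribution on compact sets to $\sqrt{Kv_j}\,B_j^k$. The processes for the training sets and for the full sample are averages of these. Their limits are $\sqrt{v_j}W_j^{(-k)}$ and $\sqrt{v_j}W_j$.

All rescaled thresholds are tight, by Lemmas A.1 and A.2(a). Lemma A.3(a) and the argmax theorem (van der Vaart & Wellner, 1996, Theorem 3.2.2), applied successively in $j$, give their joint convergence to $U(W^{(-k)})$, $k\le K$, and $U(W)$. Combining (7), (12) and part (i) proves the claim.

**Part (iii).** Reflecting time in all the Brownian motions changes the sign of every $U$. Hence $\Lambda_K$ is symmetric.

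To exclude atoms, let $j$ be the last index with $\dot R_j\ne0$, and condition on the Brownian motions with smaller indices. This fixes the centers $c_k$ of the $j$-th parabolas, and $\Lambda_K$ becomes a nonconstant affine function of $V(0)$, where

$$
V(t)=\sum_k\arg\max_u\{\sqrt{v_j}W_j^{(-k)}(u)-a_j(u-c_k-t)^2\}.
$$

By stationarity of increments, $V(t)-Kt$ has the law of $V(0)$.

Groeneboom (1989, Section 4) shows that $t\mapsto\arg\max_u\{W_1(u)-(u-t)^2\}$ is almost surely a nondecreasing pure jump function. Thus $V'=0$ almost everywhere. At almost every point of the set $\{t:V(t)-Kt=x\}$, however, the derivative must equal $K$. This set is therefore null, and

$$
\Pr(V(0)=x)=\mathbb E\int_0^11\{V(t)-Kt=x\}\,dt=0 .
$$

The coverage statement follows. Since $\Lambda_K$ is nondegenerate and has tails bounded by $Ce^{-ct^3}$, it is not normal.

By (11), $U(\sigma W)$ has the law of $\sigma^{2/3}U(W)$. For $K=2$, the two training processes are independent with $\sigma=\sqrt2$. This gives $Var(\Lambda_2)=2^{-1/3}Var(\Lambda)$.

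Finally, $(W,W^{(-k)})$ has the law of $(W,W+W'/\sqrt{K-1})$, where $W'$ is an independent copy of $W$. Uniqueness of the maximizers gives $U(W+\sigma W')\to U(W)$ almost surely as $\sigma\to0$, and the tail bound gives convergence in $L^2$. The triangle inequality yields $\mathbb E(\Lambda_K-\Lambda)^2\to0$.

**Part (iv).** If $\dot R=0$, then (7) and boundedness give $|Err_n-R^*|\le C\{\rho_n^2+\omega_{P_n}(1)\}$. By Lemma A.2(a) and (9), the right side has expectation $O(n^{-1/2})$. Apply this to the full sample and to each training set, and use (12). $\square$

### A.5 Proof of Theorem 3.3

Put $h=n^{-1/(2\beta+1)}$, so that $r_n=h^\beta$. Define

$$
\Phi(\theta;P)=\big(\partial_jG_j(\theta;P)\big)_{j\in F}.
$$

This map vanishes at $\theta^*(P)$. Its Jacobian there is lower triangular, with diagonal entries $-2a_j$.

**Lower bound.** At $P_0$, let $j$ be the last index with $\dot R_j\ne0$. Let $w\ge0$ be a nonzero smooth function of the coordinates other than $l_j$. Choose its support in the interior of the cross-section of $A_j$, away from the other hyperplanes. If $d=1$, take $w=1$. Let $\chi\ge0$ be smooth and positive exactly on $(-1,1)$. Define $P_1=P_{1,n}$ by

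$$
p_1(x,y)=p_0(x,y)+\epsilon h^\beta\chi\Big(\frac{x^{l_j}-z_j^*}h\Big)w(x)\ell(y),
$$

with $\ell$ as in Appendix A.2.

We have $\|p_1-p_0\|_\beta\le C\epsilon$, and the chi-square divergence is at most $C\epsilon^2h^{2\beta+1}=C\epsilon^2/n$. For small $\epsilon$, it follows that $P_1\in\mathcal N_\beta$ and that the two sample distributions are within $C\epsilon$ in total variation. By the two-point argument, it suffices to show that for each small fixed $\epsilon>0$,

$$
\liminf_n\ r_n^{-1}|EPE_n(P_1)-EPE_n(P_0)|>0 . \tag{13}
$$

Write $\gamma=2\epsilon(\bar r^--\bar r^+)\int w$, with the means taken at split $j$. This constant is nonzero.

*The case $\beta>1$.* All box moments change by $O(h^{\beta+1})$. By (4),

$$
\Phi(\theta^*(P_0);P_1)=\gamma\chi(0)h^\beta\mathbf e_j+O(h^{\beta+1}),
$$

where $\mathbf e_j$ is the $j$-th unit vector. Since $\|p_1-p_0\|_1\to0$, the thresholds and the Jacobians converge to those of $P_0$. Solving the triangular system shows that the earlier thresholds move by $o(h^\beta)$, that threshold $j$ moves by $\gamma\chi(0)h^\beta/(2a_j)+o(h^\beta)$, and that the later ones move by $O(h^\beta)$. The later ones have zero coefficients in $\dot R$. Hence

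$$
R^*(P_1)-R^*(P_0)=\frac{\dot R_j\gamma\chi(0)}{2a_j}\,h^\beta+o(h^\beta).
$$

The uniform bound in Theorem 3.2(i) is $o(r_n)$, which proves (13).

*The case $\beta=1$.* Now $h=\tau$, and the bias bound is not available uniformly over $\mathcal N_1$. We use a change of measure instead.

The score $\zeta_n=p_1/p_0-1$ is $O(\tau)$, and $nP_0\zeta_n^2$ converges. Under $P_0$, the log likelihood ratio is

$$
\sum_i\zeta_n(x_i,y_i)-\tfrac12nP_0\zeta_n^2+o_p(1).
$$

By the Lindeberg theorem and the tightness given by Lemma A.3(b), this ratio and the processes $S_{ni}$ have a joint Gaussian limit. The limiting covariance of the score sum with $S_{ni}(u)$ is zero for $i\ne j$. For $i=j$, it is

$$
\varphi(u)=\gamma\int_0^u\chi(t)\,dt .
$$

The two sequences of sample distributions are contiguous. By Le Cam's third lemma, the only change in the limit under $P_1$ is that $\varphi$ is added to the $j$-th objective in (2). Call the resulting vector $U^\varphi$. Tightness of $\hat u$, Lemma A.3(a) and the negligibility of the remainder in (7) all persist by contiguity.

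Evaluating a fit under $P_1$ instead of $P_0$ changes its error by $O(\tau^2)$. Also, $P_1$ is $C\tau$-close to $P_0$, so (8) and Lemma A.2(a) give uniform integrability. Therefore

$$
n^{1/3}\{EPE_n(P_1)-EPE_n(P_0)\}\to\dot R_j\,\mathbb E(U_j^\varphi-U_j).
$$

Suppose that $\gamma>0$; the other case is symmetric. Since $\varphi$ is nondecreasing, $U_j^\varphi\ge U_j$. If equality held almost surely, the Cameron–Martin theorem would allow us to iterate it and obtain $U_j^{k\varphi}=U_j$ almost surely for all integers $k\ge1$. But $\varphi$ attains its maximum only on $[1,\infty)$, so $\liminf_kU_j^{k\varphi}\ge1$. This contradicts the symmetry of $U_j$, and (13) follows.

**Upper bound.** For $\beta=1$, inequality (8), Lemma A.2(a) and (12) show that cross validation has error $O_p(\tau)$, uniformly over $\mathcal N_1$. For $\beta>1$, Theorem 3.2 shows that it fails to attain $r_n$ at $P_0$. We use the following estimator instead.

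Fit the trees to the full sample. Declare a split repeated if its threshold is within $h$ of an earlier threshold in the same coordinate. Since $\tau\log n=o(h)$ and $h\to0$, with high probability this recovers the population pattern and $|\hat\theta-\theta^*|\le h/2$.

Let $\kappa$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Define

$$
\hat\Phi_j(\theta)=-\frac1h\int G_j(\theta+ht\,\mathbf e_j;P_n)\,\kappa'(t)\,dt .
$$

Let $\tilde\theta$ minimize $|\hat\Phi|$ over a grid of mesh $1/n$ in $\{|\theta-\hat\theta|\le h\}$. Place the splits at $\tilde\theta$, compute the leaf values from $P_n$, and let $\hat E$ be the training error of this fit.

By (6) and (9), the difference $G_j(\theta;P_n)-G_j(\theta;P)$ is a constant plus $O_p(\sqrt{h/n})$, uniformly over $|\theta-\theta^*|\le3h$. The constant drops out because $\int\kappa'=0$. Integration by parts and the $C^\beta$ smoothness of $\Phi_j$ in $\theta_j$ give

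$$
\sup_{|\theta-\theta^*|\le2h}|\hat\Phi(\theta)-\Phi(\theta;P)|=O(h^\beta)+O_p\big((nh)^{-1/2}\big)=O_p(r_n).
$$

Since $|\Phi(\theta;P)|\ge c|\theta-\theta^*|$ locally, we obtain $\tilde\theta-\theta^*=O_p(r_n)$. By (9),

$$
\hat E=R(\tilde\theta)+O_p(n^{-1/2})=R^*+O_p(r_n).
$$

All these bounds are uniform over $\mathcal N_\beta$. Theorem 3.2(i) completes the proof. $\square$

### A.6 Proof of Theorem 4.1

Theorem 3.2 and the assumption on $M_1$ give

$$
n^{1/3}(\hat\Delta_n-\Delta_n)\xrightarrow{d}\Lambda_K,\qquad \Delta_n=R^*-e+o(n^{-1/3}).
$$

Part (i) follows because $\Lambda_K$ has no atom at zero.

For part (ii), the variables $(n/B)^{1/3}(\hat\Delta^{[b]}-\Delta_n)$ converge jointly to $B$ independent copies of $\Lambda_K$. These are symmetric and have no atoms, so they all have the same sign with probability $2^{1-B}$. $\square$

### A.7 Proof of Theorem 4.2

The bounds below hold on measurable events, so statements about $I_n$ may be read in inner or outer probability.

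**Part (i).** Condition on the first half of the sample. By (9) and Chebyshev's inequality, the true distribution violates (3) for a given pair $(j,i)$ with probability at most $2C_d^2/(c_\alpha^22^i)$. The sum over all pairs is $4JC_d^2/c_\alpha^2=\alpha$.

**Part (ii).** By Lemma A.2(a), the empirical distributions of both halves are $b\tau$-close with probability at least $1-C/b^2$. Work on this event, with $n$ large. Lemma A.1 gives $\hat l_j=l_j$ and $|\hat z_j-z_j^*|\le C_b\tau$. Hence $P'(\hat N_{ji})\le C_b2^i\tau$.

Let $Q\in\mathcal C_n$. Taking $g=1$ and $A=\hat N_{ji}$ in (3) gives

$$
Q(\hat N_{ji})\le2P'(\hat N_{ji})+c_\alpha^22^i/n\le C_b2^i\tau .
$$

The right side of (3) is therefore at most $C_b2^i\tau^2$. Every slab $N_j(\delta)$ lies in some $\hat N_{ji}$ with $2^i\tau\le2\delta+C_b\tau$. It follows that $Q$ is $C_b\tau$-close to $P$.

Apply Lemma A.2(a) to a fresh sample from $Q$, and then apply (8) with $Q$ as the evaluation distribution. This gives

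$$
|EPE_n(Q)-R^*|\le C_b\tau
$$

for every $Q\in\mathcal C_n$, which bounds the length of $I_n$.

**Part (iii).** Use the pair $P_0,P_1$ from Appendix A.5 with $\beta=1$. Choose $\epsilon$ so that the sample distributions are within $\alpha$ in total variation. Under $P_0$, the interval contains both $EPE_n(P_0)$ and $EPE_n(P_1)$ with probability at least $1-3\alpha-o(1)$. By (13), these two numbers are at least $cn^{-1/3}$ apart. $\square$

## References

Austern, M., & Zhou, W. (2025). Asymptotics of cross-validation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 61, 2804–2865.

Banerjee, M., Durot, C., & Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics*, 47, 720–757.

Banerjee, M., & McKeague, I. W. (2007). Confidence sets for split points in decision trees. *Annals of Statistics*, 35, 543–574.

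Bates, S., Hastie, T., & Tibshirani, R. (2024). Cross-validation: What does it estimate and how well does it do it? *Journal of the American Statistical Association*, 119, 1434–1445.

Bayle, A., Janson, L., & Mackey, L. (2026). The relative instability of model comparison with cross-validation. arXiv:2508.04409.

Bayle, P., Bayle, A., Janson, L., & Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, 33, 16339–16350.

Breiman, L., Friedman, J. H., Olshen, R. A., & Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Bühlmann, P., & Yu, B. (2002). Analyzing bagging. *Annals of Statistics*, 30, 927–961.

Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16, 31–41.

Dudoit, S., & van der Laan, M. J. (2005). Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. *Statistical Methodology*, 2, 131–154.

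Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9, 423–449.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 29, 1189–1232.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields*, 81, 79–109.

Has'minskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics*, 91–97. Reidel.

Hastie, T., Tibshirani, R., & Friedman, J. (2009). *The Elements of Statistical Learning* (2nd ed.). Springer.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60, 505–531.

Kim, J., & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18, 191–219.

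Kuchibhotla, A. K., Balakrishnan, S., & Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society, Series B*, 86, 586–622.

Li, J. (2023). Asymptotics of K-fold cross validation. *Journal of Artificial Intelligence Research*, 78, 491–526.

Luo, Y., & Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

O'Connell, N. S., & Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

Sakhanenko, A. I. (1985). Estimates in an invariance principle (in Russian). *Trudy Instituta Matematiki*, 5, 27–44. Nauka, Novosibirsk.

Shi, C., Lu, W., & Song, R. (2018). A massive data framework for M-estimators with cubic-rate. *Journal of the American Statistical Association*, 113, 1698–1709.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

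Wager, S. (2020). Cross-validation, risk estimation, and model selection: Comment on a paper by Rosset and Tibshirani. *Journal of the American Statistical Association*, 115, 157–160.

Xu, X., Zheng, D., & Yang, Y. (2026). Cross-validation inference for comparing procedures with similar predictive performance. arXiv:2612.26897.
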